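# CIRCUITS AT A MINIMIZER: CONDITIONING AND DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How deep a computation can the minimizer of a strongly convex function hold? A recent compiler with bounded condition number spends a constant number of bits of precision on each level of a Boolean circuit. We show that condition number $\kappa$ lets one bit pay for about $\sqrt\kappa$ levels. Every circuit of size $S$ and depth $D$ compiles into a sparse, ridge-regularized sum of squared hinges, of quasipolynomial size, whose minimizer holds the output with margin $\exp(-O(1+D\log^3S/\sqrt\kappa))$. The square-root rate of accelerated methods therefore also constrains parallel algorithms that see the entire instance. For nonnegative least squares we obtain a dichotomy: the best exponent of $\kappa$ in the parallel depth is either $1/2$ or $0$. It is $0$ exactly when every Boolean circuit can be flattened to an arbitrarily small power of its depth at quasipolynomial cost. A uniform solver with any exponent below $1/2$ would separate P from PSPACE. For objectives given by shallow gradient circuits, a second construction achieves the square-root relation in polynomial dimension.

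## 1 INTRODUCTION

Accelerated gradient descent minimizes a function of condition number $\kappa$ to $p$ bits in $O(\sqrt\kappa\,p)$ steps. This is optimal for algorithms that learn about the function through an oracle (Nemirovski & Yudin, 1983; Nesterov, 2004). The lower bound says little about an explicit objective. Its hard instance is a tridiagonal quadratic, which a parallel computer minimizes in polylogarithmic time.

An explicit objective can be hard for a different reason: its minimizer may contain the result of a long computation. Anonymous (2027, Proposition 2.2) compiles a depth-$D$ circuit into a sum of local factors with condition number $5/3$ whose minimizer records the gate values. The coordinate scales shrink geometrically with depth, so reading the output takes on the order of $D$ bits. Undoing those scales restores the margin but makes the condition number exponential. This suggests a question.

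*At what rate can conditioning be exchanged for precision when a minimizer evaluates a circuit?*

Acceleration limits the answer. It recovers $p$ bits of the minimizer in about $\sqrt\kappa\,p$ parallel rounds, so a compiler with $\sqrt\kappa\,p\ll D$ would speed up every circuit. We show that this limit is attained.

**Our contributions.**

1. We compile every circuit into a sum of factors on at most three coordinates, with any prescribed $\kappa\ge4$ and an output margin that takes $O(1+D\log^3S/\sqrt\kappa)$ bits to resolve (Theorem 2.1). The size is quasipolynomial.
2. We prove that improving the exponent $1/2$ for nonnegative least squares, by any parallel algorithm, is equivalent to a general depth reduction for Boolean circuits (Theorem 3.2).
3. We reduce the dimension to a polynomial when the objective may be specified by a gradient circuit of polylogarithmic depth (Theorem 3.3).

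### 1.1 Related work

Parallel oracle bounds show that many simultaneous queries help little in high dimension (Nemirovski, 1994; Diakonikolas & Guzmán, 2019; Bubeck et al., 2019). They rely on hiding the function. For explicit inputs, linear programming is P-complete (Dobkin et al., 1979), and Kalai et al. (2016) prove hardness of approximation over a fixed polyhedron. Space-bounded interactive proofs also turn computations into optimization problems with a constant gap (Fortnow & Lund, 1993; Goldwasser et al., 2015). These results do not determine the dependence on a Euclidean condition number. Fixing such an exponent is in the spirit of strict P-completeness (Condon, 1994).

Our construction passes through networks of orthogonal maps and absolute values. Ben-Tal & Nemirovski (2001) use such rotations and folds to approximate the second-order cone by linear inequalities. Lipschitz networks are studied by Anil et al. (2019), and by Zhang et al. (2022) for Boolean functions in the $\ell_\infty$ norm. Goujon (2026) proves Euclidean universality without a depth bound. Here the depth must be nearly that of the circuit, since any polynomial overhead changes the exponent of $\kappa$.

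Several other ingredients are borrowed. Our energy is a nonlinear version of Nesterov's chain. Our sign vectors are those of quantum fingerprinting (Buhrman et al., 2001), and we manipulate them using the ideas of Bernstein & Vazirani (1997) and Grover (1996). We evaluate polynomials on matrices, as in noncommutative identity testing (Bogdanov & Wee, 2005), and eliminate indices one at a time, as in the sum-check protocol (Lund et al., 1992). Theorem 3.3 uses the list decoder of Sudan (1997).

## 2 TRADING PRECISION FOR CONDITIONING

Throughout, $C\colon\{\pm1\}^n\to\{\pm1\}$ is a circuit with fan-in at most two, size $S\ge2$ including its inputs, and depth $D\ge1$. Norms are Euclidean unless marked, and $(\cdot)_+$ is the coordinatewise positive part. For $\kappa\ge4$ put

$$\mu=\frac4{\kappa-1},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Theorem 2.1 (Depth against conditioning).** *For every circuit there is an integer $H=O(D\log^3S)$ with the following property. For every $\kappa\ge4$ and input $b$, there is an explicit energy*

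$$E_b(x)=\tfrac12\|(Ax+a_b)_+\|^2+\tfrac\mu2\|x\|^2-\langle g,x\rangle \tag{1}$$

*on $2^{O(\log^3S)}$ coordinates that is $\mu$-strongly convex and $\kappa\mu$-smooth. A fixed coordinate of its minimizer satisfies*

$$C(b)\,x^*_{\rm out}\ \ge\ \tfrac12\rho^H\ \ge\ \tfrac12e^{-4H/\sqrt\kappa}.$$

*For $\kappa=(2H+1)^2$ the margin is at least $1/4$. The matrix $A$ has at most three nonzero entries per row and six per column, and all entries of $A,a_b,g$ have magnitude at most five. Only $a_b$ depends on the input, each entry through at most two bits.*

The proof has two parts. We first place the run of a norm-preserving network at a minimizer, and then show that such networks can evaluate circuits without much extra depth.

### 2.1 Making a minimizer follow a network

A *folding network* of depth $H$ and width $N$ computes

$$\hat x_k=\sigma_k(U_k\hat x_{k-1}+v_k)\in\mathbb R^N,\qquad k=1,\dots,H.$$

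Here $U_k$ is orthogonal with entries in $\{0,\pm1,\pm2^{-1/2}\}$, and $\|v_k\|_\infty\le1$. The map $\sigma_k$ takes the absolute value of some coordinates, called *folded*, and leaves the others unchanged. Let $\Sigma_k$ be diagonal, with $-1$ at folded coordinates and $1$ elsewhere. Set

$$\alpha_k=\rho^k+\rho^{2H+1-k},\qquad d_k=\alpha_{k-1}-\alpha_k .$$

Clamp $x_0=\alpha_0\hat x_0$, abbreviate $y_k=U_kx_{k-1}+\alpha_{k-1}v_k$, and define

$$E(x_1,\dots,x_H)=\frac12\sum_{k=1}^H\Big(\|(y_k-x_k)_+\|^2+\|(\Sigma_kx_k-y_k)_+\|^2+\mu\|x_k\|^2\Big)-\sum_{k=2}^Hd_k\langle v_k,U_kx_{k-1}\rangle. \tag{2}$$

**Proposition 2.2 (A forward pass at a minimizer).** *The energy (2) is $\mu$-strongly convex and $\kappa\mu$-smooth, and its minimizer is exactly $x_k^*=\alpha_k\hat x_k$.*

*Proof sketch.* Because the layers preserve norms, the force from layer $k+1$ on layer $k$ is parallel to $\hat x_k$ once the bias is cancelled. Stationarity then reduces to a scalar recurrence for $\alpha_k$ (Appendix A).

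### 2.2 Computing without amplification

A folding network is 1-Lipschitz, whereas a circuit can turn one changed bit into many. We therefore store the wire values in a code whose words are nearly equidistant, and update the codeword without ever decoding it in full.

**Theorem 2.3 (Simulation with polylogarithmic depth overhead).** *Every circuit has a folding network of depth $H=O(D\log^3S)$ and width $2^{O(\log^3S)}$ such that $\hat x_0=(b,0)$ gives $C(b)\,\hat x_{H,1}\ge1/2$ for every input $b$.*

*Proof sketch.* View the wire values as the coefficients of a polynomial in noncommuting $t\times t$ matrices over $\mathbb F_2$, with $t=O(\log S)$. The codeword lists the signs of its trace. As a function of two neighboring matrices, the trace is a sum of $t$ copies of one bilinear form. A single fold between two Walsh transforms adds one more copy, with exponentially small error. This operation suffices to multiply polynomials and to contract their indices, which together perform one circuit step (Appendix B).

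## 3 PARALLEL COMPLEXITY UNDER BOUNDED CONDITIONING

### 3.1 Nonnegative least squares

Let $N,\kappa,p$ be positive integers with $p\ge\log_2(N\kappa)$. An instance of $\mathrm{NNLS}(N,\kappa,p)$ is

$$\min_{z\in\mathbb R^N,\ z\ge0}\ \tfrac12z^\top Qz-\langle h,z\rangle,\qquad I\preceq Q\preceq\kappa I,$$

where the data are multiples of $2^{-p}$ of magnitude at most $2^p$. A *solver* is a Boolean circuit that reads $(Q,h)$ and returns a point within $2^{-p}$ of the minimizer.

**Proposition 3.1 (Reductions in both directions).**

*(a) There are solvers of size $\mathrm{poly}(N,\kappa,p)$ and depth $\sqrt\kappa\,p\,\mathrm{polylog}(Np)$.*

*(b) For every integer $\kappa\ge4$, evaluating $C$ reduces to one instance of $\mathrm{NNLS}(N,5\kappa,p)$ with*

$$N=2^{O(\log^3S)},\qquad p=O\big((1+D/\sqrt\kappa)\log^3S+\log\kappa\big).$$

*The matrix has at most 16 nonzero entries per row and does not depend on $b$. Each entry of $h$ depends on at most two input bits, and $C(b)$ is obtained by comparing two coordinates of the solver's output.*

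For $\kappa\le D^2$, part (b) has $\sqrt\kappa\,p=O(D\log^3S)$. Thus the two reductions preserve depth up to polylogarithmic factors throughout this range.

Call $a\ge0$ an *attainable exponent* if there are solvers of depth $\kappa^ap^{O(1)}$ and size $2^{p^{O(1)}}$. This generous size allowance makes the hardness statement stronger. Part (a) shows that $1/2$ is attainable. Without the constraint $z\ge0$, exponent zero would be attainable by matrix inversion (Csanky, 1976).

**Theorem 3.2 (The exponent is one half or zero).** *The following are equivalent.*

1. *Some exponent $a<1/2$ is attainable.*
2. *Every exponent $a>0$ is attainable.*
3. *For every $\gamma>0$, every circuit of size $S$ and depth $D$ has an equivalent circuit of size $2^{(\log S)^{O(1)}}$ and depth $D^\gamma(\log S)^{O(1)}$, with constants depending only on $\gamma$.*

*If statement 1 holds with solvers that can be generated in space $p^{O(1)}$, then $\mathsf P\subseteq\mathsf{SPACE}(n^\gamma)$ for every $\gamma>0$, and hence $\mathsf P\ne\mathsf{PSPACE}$.*

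*Proof sketch.* The dual of (1) is an NNLS instance. Choosing $\kappa\approx D^2$ and applying the solver replaces depth $D$ by roughly $D^{2a}$, and this step can be repeated. Appendix C proves both results of this subsection.

The theorem covers solvers that use Newton steps, preconditioning, active sets, or arbitrary bit operations. Unless statement 3 holds, none of these improves the exponent of acceleration while keeping a polylogarithmic dependence on the dimension.

### 3.2 Polynomial dimension

Sparse instances cost quasipolynomial size in our construction. That cost disappears if the solver instead receives a program for the gradient.

**Theorem 3.3 (Objectives with shallow gradient circuits).** *For every circuit and input there is a strongly convex energy on $\mathrm{poly}(S)$ coordinates whose condition number is $O(D^2)$ on the ball $\|x\|\le3\sqrt D$, which contains its minimizer. Circuits of size $\mathrm{poly}(S,p)$ and depth $\mathrm{polylog}(Sp)$ perform the following tasks on $p$-bit points.*

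- *Given $b$ and a point of the ball, compute the gradient to $p$ bits.*
- *Given a point within $1/16$ of the minimizer, return $C(b)$.*

*Proof sketch.* Include one thresholded hinge for every possible circuit state at every level. Near-orthogonality of the encoded states leaves only polynomially many hinges active, and list decoding finds them (Appendix D).

Suppose polynomial-size circuits could minimize such objectives in depth $\kappa^aM^{o(1)}$, where $M$ is the description length. Then every circuit would have a polynomial-size equivalent of depth $D^{2a}S^{o(1)}$.

## 4 DISCUSSION

We asked how conditioning and precision trade against each other when a minimizer evaluates a circuit. Up to polylogarithmic factors, the depth that can be stored is $\sqrt\kappa\,p$, the same quantity that counts accelerated gradient steps.

The compilers and the equivalence are unconditional. The resulting optimality of $\sqrt\kappa$ is conditional on the failure of statement 3, and Theorem 3.2 shows that no weaker hypothesis suffices. We have not obtained sparsity, polynomial size, and the exponent $1/2$ in a single construction. In particular, our results do not exclude depth $\kappa^aN^{o(1)}$ with $a<1/2$ for NNLS.

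# APPENDICES

## A THE ENERGY OF A FOLDING NETWORK

Since $\rho+\rho^{-1}=2+\mu$ and $\alpha_{H+1}=\alpha_H$, the weights satisfy

$$d_k-d_{k+1}=\mu\alpha_k,\qquad d_{H+1}=0,\qquad d_k\ge d_H=\mu\alpha_H>0\quad(1\le k\le H). \tag{3}$$

If $\kappa=(2H+1)^2$, then $\rho=H/(H+1)$ and $\alpha_H=\rho^H(1+\rho)\ge3/(2e)$. In that case

$$\mu=\frac1{H(H+1)},\qquad \tfrac12\le\alpha_k\le2\quad(0\le k\le H). \tag{4}$$

*Proof of Proposition 2.2.* The squared hinges are convex, so $E$ is $\mu$-strongly convex. Consider the two hinges of one coordinate as a function of $(y,x)\in\mathbb R^2$. If the coordinate is not folded, they sum to $\frac12(y-x)^2$. If it is folded, their normals $(1,-1)$ and $(-1,-1)$ are orthogonal. In both cases the function is 2-smooth. The linear part of $x\mapsto(y_k,x_k)_k$ has squared norm at most two, so $E$ is smooth with constant $4+\mu=\kappa\mu$.

Put $\hat y_k=U_k\hat x_{k-1}+v_k$. At $x_k=\alpha_k\hat x_k$ we have $y_k=\alpha_{k-1}\hat y_k$, and we claim

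$$(y_k-x_k)_+=d_k(\hat y_k)_+,\qquad(\Sigma_kx_k-y_k)_+=d_k(-\hat y_k)_+. \tag{5}$$

In a coordinate with $\hat y\ge0$, we have $\hat x=\hat y$, so the two arguments are $d_k\hat y$ and $(\pm\alpha_k-\alpha_{k-1})\hat y\le0$. In a coordinate with $\hat y<0$, we have $\Sigma\hat x=\hat y$, so they are $(\alpha_{k-1}\mp\alpha_k)\hat y\le0$ and $-d_k\hat y$. This proves (5).

By (5), the hinges of layer $k$ have gradient $d_k\hat y_k$ in $y_k$ and $-d_k\hat x_k$ in $x_k$. Therefore

$$\nabla_{x_k}E=-d_k\hat x_k+\mu\alpha_k\hat x_k+d_{k+1}U_{k+1}^\top(\hat y_{k+1}-v_{k+1})=(-d_k+\mu\alpha_k+d_{k+1})\hat x_k=0.$$

For $k=H$ the term from layer $k+1$ is absent, in agreement with $d_{H+1}=0$. □

*Proof of Theorem 2.1.* Apply Proposition 2.2 to the network of Theorem 2.3. The margin is at least $\alpha_H/2\ge\rho^H/2$. Moreover, $\ln(1/\rho)\le2/(\sqrt\kappa-1)\le4/\sqrt\kappa$, and (4) gives the margin $1/4$.

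Each $U_k$ has at most two nonzero entries per row and column. A hinge therefore reads at most three variables, and a variable occurs in two hinges of its own layer and at most four of the next. The input enters only through $y_1$. The entries of $a_b$ and $g$ have magnitude at most $2(\sqrt2+1)$ and $2\sqrt2$, respectively. □

## B CIRCUIT EVALUATION BY FOLDING

### B.1 Conversions

A network $T$ *converts* a family of vectors $u_\omega$ to a family $u'_\omega$ with error $\delta$ if

$$\|T(u_\omega,0)-(u'_\omega,0)\|\le\delta\quad\text{for every }\omega.$$

The network must not depend on $\omega$. We use two composition rules.

*Series.* Networks are 1-Lipschitz and can be padded with untouched coordinates. Under composition, errors and depths add, and the width is the largest width used.

*Freezing.* Suppose that, for each $Z$ in a finite set $\mathcal Z$, a network converts $u_{Z,\omega}$ to $u'_{Z,\omega}$ with error $\delta$. Run these networks side by side, with biases multiplied by $|\mathcal Z|^{-1/2}$. By homogeneity, this converts $|\mathcal Z|^{-1/2}\bigoplus_Zu_{Z,\omega}$ to $|\mathcal Z|^{-1/2}\bigoplus_Zu'_{Z,\omega}$ with the same error. The depth is unchanged apart from permutation layers, and the width is multiplied by $|\mathcal Z|$.

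For $f\colon\mathbb F_2^m\to\mathbb F_2$, define the unit vector

$$[f]=2^{-m/2}\big((-1)^{f(z)}\big)_{z\in\mathbb F_2^m}.$$

We call $f$ its *phase*. Freezing lets us treat some variables of a phase as constants. A bijective change of variables is one permutation layer. Write $e_w$ for a standard basis vector, and let $\mathsf W=2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$.

**Lemma B.1 (Exact conversions).** *Each of the following has error zero and depth $O(m)$.*

1. *Adding or deleting $m$ variables on which the phase does not depend.*
2. *Converting $[\langle w,\cdot\rangle]$ to $e_w$, or back, for $w\in\mathbb F_2^m$.*
3. *Converting $e_w$ to $e_{\varphi(w)}$, for any fixed map $\varphi\colon\mathbb F_2^m\to\mathbb F_2^{m'}$, in width $2^{m+m'}$.*

*Proof.* The Walsh transform $\mathsf W^{\otimes m}$ takes $m$ layers and exchanges $e_w$ with $[\langle w,\cdot\rangle]$. This proves item 2, and the case $w=0$ proves item 1.

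For item 3, a permutation sends the padded vector $e_{(0,w)}$ to $e_{(\varphi(w),w)}$. Applying $\mathsf W$, folding the second coordinate, and applying $\mathsf W$ again sends a pair to its maximum and minimum. For each bit of $w$ in turn, sort all pairs of coordinates that differ in that bit, placing the maximum where the bit is zero. The result is $e_{(\varphi(w),0)}$. □

Items 2 and 3 let us replace the coefficient vector $w$ of a linear phase by any fixed function of $w$. We call this *rewriting* the linear phase.

### B.2 Adding a copy of a bilinear form

For an unknown matrix $w\in\mathbb F_2^{m\times m'}$, write

$$\beta(y,z)=y^\top wz,\qquad \beta^{(s)}=\sum_{j=1}^s\beta(y_j,z_j).$$

The next lemma is the only step that uses a threshold.

**Lemma B.2 (One more copy).** *For $s\ge1$, one network converts $[\beta^{(s)}]$ to $[\beta^{(s+1)}]$ for every $w$, with error $6\cdot2^{-s/2}$, depth $O(s+m+m')$, and width $2^{(s+1)(m+m')+3s+1}$.*

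*Proof.* We exhibit the two vectors as complementary halves of one linear phase, and then exchange the halves.

Call the given variables $y'_j,z'_j$ for $1\le j\le s$. Add unused variables $y_0,z_0$ and $\lambda,\xi,\zeta\in\mathbb F_2^s$, and pad with zeros to create an index bit $\chi$. For $\epsilon\in\{0,1\}$, let $u_\epsilon$ be the unit vector supported on $\chi=\epsilon$, with entries of equal magnitude and phase

$$\sum_{j=1}^s\beta(y'_j,z'_j)+\chi\,\beta(y_0,z_0). \tag{6}$$

We now hold $u_0$. The vector $u_1$ converts exactly to $[\beta^{(s+1)}]$ by flipping $\chi$ and deleting $\lambda,\xi,\zeta$. It remains to convert $u_0$ to $u_1$.

*Making the phase linear.* Identify $\mathbb F_2^s$ with the field $\mathbb F_{2^s}$, and let $M_\lambda$ be the matrix of multiplication by $\lambda$. It is linear in $\lambda$ and invertible for $\lambda\ne0$. Put $M=M_\lambda$ if $\lambda\ne0$, and $M=I$ otherwise. Change variables bijectively from $(y',z',\chi)$ to $(y,z,r)$ by

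$$y'_i=y_i+(M^{-\top}\zeta)_i\,y_0,\qquad z'_i=\sum_{j=1}^sM_{ij}z_j+\xi_iz_0,\qquad \chi=r+\zeta^\top M^{-1}\xi.$$

For $\lambda\ne0$, expanding (6) gives

$$\Phi=\sum_{i,j=1}^s(M_\lambda)_{ij}\beta(y_i,z_j)+\sum_{i=1}^s\xi_i\beta(y_i,z_0)+\sum_{j=1}^s\zeta_j\beta(y_0,z_j)+r\,\beta(y_0,z_0).$$

Let $\tilde u_\epsilon$ have the same support and magnitudes as $u_\epsilon$, with phase $\Phi$. The two vectors can differ only where $\lambda=0$, which is a $2^{-s}$ fraction of the support. Hence $\|u_\epsilon-\tilde u_\epsilon\|\le2\cdot2^{-s/2}$.

*Exchanging the halves.* Freeze $y_0,\dots,y_s,z_0,\dots,z_s$. Then $\Phi$ is a linear form $L=\langle\omega,\cdot\rangle$ in $(\lambda,\xi,\zeta,r)$, with no constant term. The normalized block of $\tilde u_\epsilon$ is $([L]+(-1)^\epsilon[L+\chi])/\sqrt2$. Its Walsh transform is

$$\frac{e_\omega+(-1)^\epsilon\nu}{\sqrt2},\qquad \nu(\omega')=\mathbb E_{\lambda,\xi,\zeta,r}\,(-1)^{\chi+\langle\omega+\omega',\,\cdot\,\rangle}.$$

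Averaging over $r$ gives $\nu(\omega)=0$. For fixed $\lambda$ and $r$, the average over $\xi$ vanishes for all but one $\zeta$, because $M$ is invertible. Thus $\|\nu\|_\infty\le\theta:=2^{-s}$.

Apply $x\mapsto|x-\theta|-\theta$ to every coordinate, using two layers. This negates every entry other than the one at $\omega$, and lowers that entry from $1/\sqrt2$ to $1/\sqrt2-2\theta$. Transforming back therefore converts $\tilde u_0$ to $\tilde u_1$ with error $2\theta$. The total error is at most $4\cdot2^{-s/2}+2\theta\le6\cdot2^{-s/2}$. □

**Lemma B.3 (Doubling and reading).** *If $m,m'\le4t$, then $[\beta^{(t)}]$ can be converted to $[\beta^{(2t)}]$, and also to $e_w$, with error $O(2^{-t/2})$, depth $O(t^2)$, and width $2^{O(t^2)}$.*

*Proof.* Repeating Lemma B.2 reaches $[\beta^{(s)}]$ for any $t\le s\le5t$ within these bounds, since the errors form a geometric series. This proves the first claim.

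For the second, take $s=m+t$ and freeze the $s\times m$ matrix $Y$ with rows $y_j^\top$. The phase is linear in the $z_j$, with coefficients $Yw$. If $Y$ has rank $m$, Lemma B.1 and a left inverse of $Y$ convert the block to $e_w$. For other $Y$, convert it to $e_0$. A union bound over kernel vectors shows that at most a $2^{m-s}=2^{-t}$ fraction of the matrices are of the second kind. The result is thus within $\sqrt2\cdot2^{-t/2}$ of the vector whose blocks all equal $e_w$. A Walsh transform on $Y$ removes that index. □

### B.3 Matrix fingerprints

Let $c\colon I_1\times\dots\times I_k\to\mathbb F_2$ be a tensor whose index sets have one or two elements. Give *site* $j$ a variable $t\times t$ matrix $Z_j(i)$ over $\mathbb F_2$ for each $i\in I_j$, and give an extra site $0$ one matrix $Z_0$. Define

$$\tilde c(Z)=\sum_{i_1,\dots,i_k}c(i_1,\dots,i_k)\,Z_1(i_1)\cdots Z_k(i_k),\qquad F_c=\operatorname{tr}\big(Z_0\,\tilde c(Z)\big).$$

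The *fingerprint* of $c$ is $[F_c]$. Its phase is a linear form in the variables of any one site.

The trace arranges the sites in a ring. After freezing all but two cyclically adjacent sites,

$$F_c=\sum_{i,i'}\operatorname{tr}\big(Z_j(i)\,Z_{j+1}(i')\,W_{ii'}\big), \tag{7}$$

where the matrices $W_{ii'}$ depend on $c$ and the frozen variables. We have $\operatorname{tr}(XYW)=\sum_r\mathrm{row}_r(Y)\,W\,\mathrm{col}_r(X)$, so (7) has the form $\beta^{(t)}$. Here $y_r$ collects the $r$th columns at site $j$, the vector $z_r$ collects the $r$th rows at site $j+1$, and $w$ lists the entries of the $W_{ii'}$. The same description applies to rectangular matrices whose shared dimension is $t$.

**Lemma B.4 (Merging two sites).** *Let $c'$ arise from $c$ by applying a fixed linear map $\Lambda\colon\mathbb F_2^{I_j\times I_{j+1}}\to\mathbb F_2^{I'}$, with $|I'|\le2$, to two adjacent indices. Then $[F_c]$ converts to $[F_{c'}]$ with error $O(2^{-t/2})$, depth $O(t^2)$, and width $2^{O(kt^2)}$.*

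*Proof.* Freeze the other sites and read $w$ from (7) by Lemma B.3. In the matrices $Z'(a)$ of the merged site,

$$F_{c'}=\sum_{a\in I'}\operatorname{tr}\Big(Z'(a)\sum_{i,i'}\Lambda(a;i,i')W_{ii'}\Big).$$

This is a linear form whose coefficients are a fixed function of $w$, so Lemma B.1 produces it. □

**Lemma B.5 (A quadratic step).** *Let $\ell\ge2$, let $c\colon\{0,1\}^\ell\to\mathbb F_2$, and let each entry of $c^+\colon\{0,1\}^\ell\to\mathbb F_2$ be a fixed quadratic form in $c$. Then $[F_c]$ converts to $[F_{c^+}]$ with error $O(\ell2^{-t/2})$, depth $O(\ell t^2)$, and width $2^{O(\ell t^2)}$.*

*Proof.* Choose a fixed tensor $\Gamma$ with $3\ell$ binary indices such that

$$c^+(i)=\sum_{j\in\{0,1\}^{2\ell}}\Gamma(i,j_{2\ell},\dots,j_1)\,(c\otimes c)(j_1,\dots,j_{2\ell}).$$

The conversion has four steps.

*Enlarge.* For each of the $\ell+1$ adjacent pairs in turn, freeze the other sites and double the shared dimension from $t$ to $2t$ by Lemma B.3. The vectors $y_r,z_r$ have length at most $4t$. We obtain the phase $F_c$ on $2t\times2t$ matrices.

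*Separate.* For each site in turn, freeze the others and rewrite the linear phase by discarding the coefficients of the off-diagonal $t\times t$ blocks. This restricts that site to block-diagonal matrices. Afterwards the phase is

$$\operatorname{tr}\big(Z'_0\,\tilde c(Z')\big)+\operatorname{tr}\big(Z''_0\,\tilde c(Z'')\big)$$

in two independent sets of $t\times t$ matrices.

*Multiply.* Add unused matrix variables $Y$ for the sites of $\Gamma$, and freeze everything except $Z'_0,Z''_0$. The phase is linear, with coefficients $\tilde c(Z')$ and $\tilde c(Z'')$. Rewrite it as

$$\operatorname{tr}\big(Z_0\,\tilde\Gamma(Y)\,\tilde c(Z')\,\tilde c(Z'')\big)=F_{\Gamma\otimes c\otimes c}.$$

The rewriting map depends on the frozen $Y$, but not on $c$.

*Contract.* The two sites carrying $j_1$ are now adjacent. Merge them into a singleton site by summing over equal indices, and merge that site into its left neighbor by the identity map. The sites carrying $j_2$ are then adjacent. After $4\ell$ uses of Lemma B.4, the phase is $F_{c^+}$.

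There are $O(\ell)$ inexact conversions, and at most $O(\ell t^2)$ index bits are present at any time. Adding $Y$ takes depth $O(\ell t^2)$, and each of the $O(\ell)$ other operations takes depth $O(t^2)$. □

### B.4 Input, iteration, and readout

*Proof of Theorem 2.3.* Represent the sign $(-1)^u$ by the bit $u$. Add a wire holding the constant bit one, and index the wires by $\{0,1\}^\ell$ with $\ell=\lceil\log_2(S+1)\rceil$. Let $c_0$ contain the inputs, the constant, and zeros elsewhere.

Every gate is a polynomial of degree at most two over $\mathbb F_2$, and the constant wire makes it a quadratic form. Updating all gates at once, while retaining the inputs and the constant, is therefore a step of Lemma B.5. After $D$ steps, the tensor $c_D$ holds the correct wire values.

*Input.* Let $K=(2\ell+1)t^2$ be the number of variables of $F_{c_0}$, and put $\tau=2^{-K/2}$. Each entry of $[F_{c_0}]$ is a fixed sign times $\tau$ times a product of distinct $b_i$. Walsh transforms turn each $b_i$ into $2^K$ copies of $\tau b_i$, and a bias supplies $2^K$ copies of $\tau$. For signs $u,u'$,

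$$\mathsf W\,\big|\mathsf W(\tau u,\tau u')\big|=(\tau,\tau uu').$$

Hence one binary tree per entry produces $[F_{c_0}]$ exactly, in total depth $O(K+\log n)$. The leftover coordinates are never touched again.

*Iteration and readout.* Apply Lemma B.5 $D$ times. Then merge sites $1,\dots,\ell$ using the linear maps that select the index $o$ of the output wire. The phase becomes $c_D(o)\operatorname{tr}(Z_0Z_1)$, which is $\beta^{(t)}$ with $w=c_D(o)I$. Lemmas B.3 and B.1 convert this to $e_{c_D(o)}\in\mathbb R^2$. The second coordinate of $\mathsf We_{c_D(o)}$ is $C(b)/\sqrt2$, and a final layer without folds moves it to position one.

The total error is $O(D\ell2^{-t/2})$. Since $D\le S$, a choice $t=O(\log S)$ makes it at most $1/5$, and $1/\sqrt2-1/5>1/2$. The depth is $O(D\ell t^2)$ and the width is $2^{O(\ell t^2)}$. □

The construction is uniform. Coordinates have $O(\log^3S)$-bit names. Every layer is specified by arithmetic in $\mathbb F_{2^s}$ with $s=O(t)$, linear algebra in dimension $O(t)$, and sums over the entries of $\Gamma$. Any weight or bias can therefore be computed from $C$ in space $(\log S)^{O(1)}$.

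## C NONNEGATIVE LEAST SQUARES AND DEPTH REDUCTION

*Proof of Proposition 3.1(a).* We use the modulus iteration (van Bokhoven, 1981), for which rounding is easy to control. With $\eta=\lceil\sqrt\kappa\,\rceil$, consider

$$u\mapsto(\eta I+Q)^{-1}\big((\eta I-Q)|u|+h\big).$$

This map is a contraction with factor at most $(\eta-1)/(\eta+1)$. At its fixed point, $z=|u|+u$ and $Qz-h=\eta(|u|-u)$ are nonnegative and complementary, so $z$ is the minimizer.

The inverse is computed once in depth $\mathrm{polylog}(Np)$ (Csanky, 1976). The fixed point has norm $2^{O(p)}$, so $O(\sqrt\kappa\,p)$ iterations from zero suffice. Contraction bounds the accumulated rounding error by $O(\sqrt\kappa)$ times the error per step. Thus $O(p)$-bit arithmetic is enough, and each iteration has depth $\mathrm{polylog}(Np)$. □

*Proof of Proposition 3.1(b).* For the energy (1), define

$$z^*=(Ax^*+a_b)_+,\qquad Q=I+AA^\top/\mu,\qquad h=a_b+Ag/\mu.$$

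Stationarity reads $A^\top z^*+\mu x^*=g$. Consequently

$$Qz^*-h=z^*-(Ax^*+a_b)=(-Ax^*-a_b)_+.$$

This vector is nonnegative and complementary to $z^*$, so $z^*$ solves the program with data $(Q,h)$.

From (2), $\|Ax\|^2\le4\sum_k(\|x_{k-1}\|^2+\|x_k\|^2)\le8\|x\|^2$, where $x_0$ is set to zero. Hence $I\preceq Q\preceq2\kappa I$. The sparsity of $A$ gives at most $1+3\cdot5$ nonzero entries per row of $Q$.

The last layer has no folds. By (5), the two entries of $z^*$ belonging to the output coordinate therefore differ by $\mu\alpha_H\hat x_{H,1}$. This difference has sign $C(b)$ and magnitude at least $2e^{-4H/\sqrt\kappa}/\kappa$.

Finally, round $(2Q,2h)$ entrywise to multiples of $2^{-p}$, obtaining $(\tilde Q,\tilde h)$. If $N2^{-p}\le1$, then $I\preceq\tilde Q\preceq5\kappa I$. Adding the variational inequalities for the two minimizers gives

$$\|\tilde z-z^*\|\le\|\tilde Q-2Q\|\,\|z^*\|+\|\tilde h-2h\|\le N2^{-p}(\|z^*\|+1).$$

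Also $\|z^*\|\le\|h\|=O(\kappa\sqrt N)$, because $\langle z^*,Qz^*\rangle=\langle h,z^*\rangle$. With the stated $p$, the data are within range, and neither rounding nor solver error changes the sign of the difference. □

*Proof of Theorem 3.2.* Statement 2 implies statement 1.

Assume statement 1, and apply Proposition 3.1(b) with $\kappa=4D^2$, so that $p=O(\log^3S)$. Hardwire the matrix, compute each bit of $h$ with one gate, run the solver, and compare the two output coordinates. The resulting circuit computes $C$ with size $2^{(\log S)^{O(1)}}$ and depth $D^{2a}(\log S)^{O(1)}$. Repeating this transformation a fixed number $j$ of times preserves the form of the size bound and gives depth $D^{(2a)^j}(\log S)^{O(1)}$. Since $2a<1$, statement 3 follows.

Assume statement 3. The solver of Proposition 3.1(a) has size $2^{O(p)}$ and depth $\sqrt\kappa\,p^{O(1)}$. Flattening the circuit for each output bit shows that $\gamma/2$ is attainable for every $\gamma>0$. This is statement 2.

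For the uniform claim, a language in $\mathsf P$ has logspace-uniform circuits of polynomial size. The transformation above runs in polylogarithmic space, by the assumed uniformity and the remark ending Appendix B. So does any fixed number of repetitions, since intermediate bits can be recomputed on demand. We obtain circuits of depth $O(n^\gamma)$ generated in polylogarithmic space, and depth-first evaluation uses space $O(n^\gamma)$ (Borodin, 1977). The space hierarchy theorem then gives $\mathsf P\ne\mathsf{PSPACE}$. □

## D AN ENERGY WITH POLYNOMIALLY MANY COORDINATES

*Proof of Theorem 3.3.* We define the energy, locate its minimizer, bound its curvature, and then compute its gradient.

*The energy.* Let $c_0\in\{0,1\}^S$ hold the input bits, with zeros at the gates. Let $G_k$ add modulo two, to the register of each gate of depth $k$, the value computed from its parent registers. Each $G_k$ is an involution. With $c_k=G_k(c_{k-1})$, the state $c_D$ holds all wire values.

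Use the weights (3)–(4) with $H=D$, and set

$$R=3\sqrt D,\qquad \delta=\mu/16,\qquad B=16R^2/\delta^2.$$

Choose a prime $q$ with $4B^3S<q\le8B^3S$. Let $P_c\in\mathbb F_q[X]$ have coefficient vector $c$, and put

$$\psi(c)=q^{-1/2}\sum_{a\in\mathbb F_q}e_{(a,P_c(a))}\in\mathbb R^{q^2}.$$

These are unit vectors, and distinct ones have inner product in $[0,S/q]$. Note that $S/q\le1/B\le\delta/2$. Clamp $x_0=\alpha_0\psi(c_0)$ and define the $\mu$-strongly convex energy

$$E(x)=\frac\mu2\sum_{k=1}^D\|x_k\|^2+\frac12\sum_{k=1}^D\sum_{c\in\{0,1\}^S}\Big(\langle\psi(c),x_{k-1}\rangle-\langle\psi(G_kc),x_k\rangle-\delta\Big)_+^2 .$$

*The minimizer.* Consider $\bar x_k=\alpha_k\psi(c_k)$. At level $k$, the hinge for $c_{k-1}$ has argument $d_k-\delta>0$, and every other argument is at most $2S/q-\delta\le0$. By (3), the gradient at $\bar x$ vanishes in every block except the last, where it is $\delta\psi(c_D)$. Strong convexity gives $\|x^*-\bar x\|\le\delta/\mu=1/16$. Since $\|\bar x\|\le2\sqrt D$, the minimizer lies in the ball.

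*Curvature.* For $\|y\|\le R$, let

$$\mathcal L(y)=\{c:\langle\psi(c),y\rangle\ge\delta/2\}.$$

The Gram matrix of $m$ distinct codewords has norm at most $1+m/B$. For $m=|\mathcal L(y)|$, this gives $m\delta^2/4\le R^2(1+m/B)$, and hence $m\le B/3$.

An active hinge at level $k$ has $c\in\mathcal L(x_{k-1})$ or $G_kc\in\mathcal L(-x_k)$. As $G_k$ is a bijection, at most $B$ hinges per level are active at any point of the ball, and both associated Gram matrices have norm at most two. Their total curvature in a direction $u$ is at most $4\sum_k(\|u_{k-1}\|^2+\|u_k\|^2)\le8\|u\|^2$, with $u_0=0$. The energy is $C^1$ and piecewise quadratic, so its condition number on the ball is at most $1+8D(D+1)$.

*Computing the lists.* Call a coordinate of $y$ *heavy* if it is at least $\delta/(4\sqrt q)$. There are at most $Bq$ heavy coordinates. For $c\in\mathcal L(y)$, the other coordinates contribute at most $\delta/4$ to $\langle\psi(c),y\rangle$. By Cauchy–Schwarz, the graph of $P_c$ therefore contains at least $q/B$ heavy points.

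Following Sudan (1997), find a nonzero polynomial $V(X,Y)$ that vanishes at all heavy points and has $\deg_XV\le q/(2B)$ and $\deg_YV\le2B^2$. One exists because there are more than $Bq$ coefficients. A nonzero kernel vector over $\mathbb F_q$ can be found in polynomial size and polylogarithmic depth (Borodin et al., 1982; Mulmuley, 1987). The degree of $V(X,P_c(X))$ is at most $q/(2B)+2B^2S<q/B$, so this polynomial is zero.

Let $j\ge1$ be least with $(\partial_Y^jV)(X,P_c(X))\ne0$. It exists because $\deg_YV<q$. This polynomial has degree below $q$, so it is nonzero at some $a\in\mathbb F_q$. Newton iteration for $\partial_Y^{j-1}V$, started at $Y=P_c(a)$ in the ring $\mathbb F_q[X]/(X-a)^S$, then recovers $P_c$ in $\lceil\log_2S\rceil$ steps of polylogarithmic depth. Try all values of $(j,a,P_c(a))$ in parallel, keep the candidates that belong to $\mathcal L(y)$, and remove duplicates.

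*Gradient and readout.* The lists identify all active hinges, and summing their contributions gives the gradient. If $\|x-x^*\|\le1/16$, then $\|x_D-\alpha_D\psi(c_D)\|\le1/8$. The correlation of $x_D$ with $\psi(c_D)$ is therefore at least $3/8$, while every other correlation is at most $\delta+1/8<1/4$. One more list computation recovers $c_D$, and with it $C(b)$. □
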